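# Chaos in the Gray–Scott model and the limits of its reconstruction from cell averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the Gray–Scott system with constant coefficients and Neumann boundary conditions has chaotic solutions. The feed and removal rates are chosen near $F=k=1/16$, and the size of the diffusion is chosen suitably. (i) On the unit square, for every diffusion ratio $d_u/d_v>1$, including the customary value $2$, there is an open set of parameters for which every binary sequence is realized by a sequence of bursts. (ii) For these parameters, with diffusion matched to a given observation grid, the chaos is hidden from the cell averages of both species. Even when the measurement error is a prescribed power of the burst amplitude, every reconstruction method lacks almost one bit per burst. (iii) For every ratio $d_u/d_v>1$ other than $2$, positive topological entropy occurs on every bounded Lipschitz domain, for an open set of parameters. (iv) For $2<d_u/d_v\le5$, strange attractors occur on intervals and non-square rectangles. The proofs use no computer assistance.

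## 1. Introduction

We study the Gray–Scott system
$$
\partial_tu=d_u\Delta u-uv^2+F(1-u),\qquad \partial_tv=d_v\Delta v+uv^2-(F+k)v \tag{1.1}
$$
on a bounded connected Lipschitz domain $D$, with homogeneous Neumann conditions. All four coefficients are positive constants, and we write $\sigma=d_u/d_v$.

Pearson [25] observed irregular dynamics in simulations on a periodic square with $\sigma=2$. Nishiura and Ueyama [23] proposed an explanation based on numerical bifurcation diagrams. Sensitivity to initial data has since been regarded as a basic feature of the model.

This sensitivity motivates the work of Randrianasolo [26], who reconstructs solutions from averages over cells of side $H$ by the nudging method of Azouani, Olson and Titi [1]. That analysis requires $H^2$ to be small relative to the diffusion; see [11] for related results on determining modes. On the other hand, with exact data, very few suitably chosen functionals can determine a dissipative system [15]. Two questions result. Is (1.1) actually chaotic? And can a better algorithm, with a long record of accurate measurements, compensate for a coarse grid?

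Chaos has been proved for two coupled Brusselator cells [9], periodically forced parabolic equations [19], reaction-diffusion systems with specially chosen spatial sources [30] and a perturbed Ginzburg–Landau equation [29]. A computer-assisted proof exists for the Kuramoto–Sivashinsky equation [34]. Recent rigorous computations for (1.1), such as [3], concern stationary patterns. We know of no published proof of temporal chaos for (1.1).

We answer the first question positively and the second negatively, for suitable parameters near $F=k=1/16$, where the kinetics has a double zero eigenvalue. On the unit square, for every $\sigma>1$, we construct solutions that burst on the even or the odd vertical grid lines in any prescribed order (Theorem 4.1). Their cell averages reveal almost nothing about that order (Theorem 4.4). For $\sigma>1$, $\sigma\ne2$, chaos occurs on every domain (Theorem 4.5). For $2<\sigma\le5$, it can be attracting on intervals and non-square rectangles (Theorem 4.7).

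The bursts come from a limit equation that is *elliptic* in space and time, whose localized solutions were studied in [2, 7]. We join them by a Lyapunov–Schmidt argument in the spirit of Lin [18]. The resulting configuration is known as homoclinic bellows [13]. The other two theorems use slowly varying oscillators [4, 33], topological horseshoes [16], and the creation of Hénon-like attractors at an inclination flip [12, 22]. The oscillator in Lemma 4.6 is a variant of Sprott's flow [28]. The link between entropy and data rates is classical [27].

Section 2 fixes notation, and Section 3 derives the reduced models. Section 4 states and proves the results. Section 5 describes their limits.

## 2. Preliminaries

### 2.1. Functional settings and notations

The phase space is $C(\overline D)^2$. The Neumann Laplacian generates a compact holomorphic semigroup on $C(\overline D)$ [24]. An *entire* solution is one defined for all $t\in\mathbb R$. All solutions constructed below stay near $(u,v)=(1/2,1/4)$, so they are positive. A bar denotes a spatial mean. On $D=(0,1)^2$, with $1/H\in\mathbb N$, the operator $\mathcal I_H$ averages over the grid squares of side $H$.

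A *strange attractor* is a compact invariant set that attracts a nonempty open set and contains a dense orbit with a positive Lyapunov exponent. Besides standard invariant manifold theory, we use two published results.

**Proposition 2.1** ([17, 5]). *The equation $-\Delta W+W=W^2$ in $\mathbb R^2$ has a positive radial solution, which is $O(e^{-|x|})$ together with its derivatives. The $L^2$ kernel of $-\Delta+1-2W$ is spanned by the two first derivatives of $W$.*

**Proposition 2.2** ([21, 32]; see also [8]). *Let a family of planar diffeomorphisms be sufficiently $C^3$-close, jointly in the variables and in $\mu\in[1,3]$, to $(x,y)\mapsto(1-\mu x^2,0)$ on a fixed large square. Then it has a strange attractor for a set of $\mu$ of positive Lebesgue measure.*

### 2.2. Change of variables

Given $(\varphi,\psi,\mu)$ near $(\frac12,\frac12,0)$ and $d>0$, put
$$
u_*=\frac{\varphi}{\varphi+\psi+\mu},\quad v_*=\psi u_*,\quad B=u_*v_*,\quad F=\varphi B,\quad k=(1-\varphi)B,\quad d_v=Bd .
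$$
The point $(\frac12,\frac12,0)$ corresponds to $F=k=1/16$. Write $u=u_*(1+p)$, $v=v_*(1+q)$, $U=(p,q)$, and use $Bt$ as time. Then (1.1) becomes
$$
\partial_tU=\mathcal LU+\mathcal N(U)\binom{-\psi}{1}+\binom{\mu}{0},\qquad \mathcal N(U)=2pq+q^2+pq^2. \tag{2.1}
$$
On an eigenfunction of $-d\Delta$ with eigenvalue $\rho$, the operator $\mathcal L$ acts as
$$
\mathcal L_\rho=\begin{pmatrix}-\varphi-\psi-\sigma\rho&-2\psi\\1&1-\rho\end{pmatrix}.
$$
With $\mathrm{tr}=1-\varphi-\psi$, we have
$$
\det(\lambda-\mathcal L_\rho)=\lambda^2+((1+\sigma)\rho-\mathrm{tr})\lambda+\sigma\rho^2-(\sigma-1+\mathrm{tr})\rho+\psi-\varphi. \tag{2.2}
$$
Throughout, $\sigma>1$ is fixed.

## 3. Reduced models

### 3.1. An elliptic equation in space and time

In this subsection, functions of $(t,x)\in\mathbb R^2$ are even and $2\ell$-periodic in $x$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mathbb R\times(0,\ell))$, and $G=(1-\partial_t^2-\partial_x^2)^{-1}$.

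**Lemma 3.1.** *For large $\ell$ there is a smooth positive solution of $X=G(X^2)$, even in $t$, with the following properties. It is $O(e^{-b|t|})$ with all its derivatives, for every $b<1$. The $L^2$ kernel of $G^{-1}-2X$ is spanned by $X_t$. Finally,*
$$
X_*:=\frac1\ell\int_0^\ell X(0,x)\cos(\pi x/\ell)\,dx>0 .
$$

*Proof.* The function $W_\ell=\sum_{j\in\mathbb Z}W(t,x-2j\ell)$ solves $G^{-1}X=X^2$ up to $O(e^{-\ell})$ in $L^2$. Uniformly for large $\ell$,
$$
\|y\|_{H^2}\le C\big(\|(G^{-1}-2W_\ell)y\|_{L^2}+|\langle y,\partial_tW_\ell\rangle|\big). \tag{3.1}
$$
Otherwise, a normalized sequence would converge weakly to an element of the kernel in Proposition 2.1 that is even in $x$ and orthogonal to $W_t$. That element is zero. Hence $W_\ell y\to0$ in $L^2$, and then $y\to0$ in $H^2$, a contradiction.

The self-adjoint operator in (3.1) is therefore uniformly invertible on functions even in $t$. The contraction principle gives a solution $X=W_\ell+O(e^{-\ell})$ in $H^2$. It is positive because $G$ preserves positivity, and its decay follows by comparison. Estimate (3.1) persists with the potential $X$, so the kernel has dimension one. Finally, $\ell X_*\to\int_0^\infty W(0,x)\,dx>0$. ∎

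Fix such an $\ell$. We consider (2.1) for $x\in(0,\ell)$, with
$$
\mu=0,\qquad \psi-\varphi=-\varepsilon^2,\qquad \mathrm{tr}=\varepsilon^2\nu,\qquad d=\frac{\varepsilon^2}{\sigma-1},
$$
where $\nu$ is bounded. Put $U=2\varepsilon^2V$, use $\varepsilon t$ as time, and define
$$
\mathcal Q(V)=-2V_1V_2-V_2^2-2\varepsilon^2V_1V_2^2 .
$$
A bounded solution of the scalar equation
$$
f=\mathcal Q(\mathcal Kf) \tag{3.2}
$$
gives an entire solution $V=\mathcal Kf$. Here $\mathcal K$ acts on the mode $\cos\omega_jx$, $\omega_j=j\pi/\ell$, by convolution in time with the kernel $K_j$ whose symbol is
$$
\frac{2\big(-\psi(1+\varepsilon\lambda+d\omega_j^2),\ \varphi+\varepsilon\lambda+\sigma d\omega_j^2\big)}{Z_j-Y_j\lambda-\lambda^2},\qquad\lambda\in i\mathbb R. \tag{3.3}
$$
By (2.2), the coefficients are
$$
Y_j=\varepsilon\Big(\frac{\sigma+1}{\sigma-1}\omega_j^2-\nu\Big),\qquad Z_j=1+(1+\nu d)\omega_j^2-\frac{\omega_j^4}{\omega_*^2},\qquad \omega_*=\frac{\sigma-1}{\varepsilon\sqrt\sigma}.
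$$
At $\varepsilon=0$ we get $\mathcal K^0=(-1,1)G$, with kernels $K_j^0$. Equation (3.2) then has the solution $f=X^2$, $V=\mathbf X:=(-X,X)$.

The modes near $\omega_*$ are almost neutral. We therefore let $\varepsilon\to0$ **along the sequence for which $\ell\omega_*/\pi\in\mathbb N+\frac12$**. A mode is called *low* if $\omega_j\le\omega_*/2$.

**Lemma 3.2.** *There are $a\in(0,\frac14)$ and $\gamma\in(1,\frac32)$ such that the following hold for small $\varepsilon$.*

1. *For all $j$, $\ |K_j(t)|+\varepsilon^{-1}|K_j(t)-K_j^0(t)|\le Ce^{-2a|t|}$.*
2. *For low modes, $2a$ may be replaced by $1-a/4$. If also $j\ge1$, then $|K_j(t)|\le Ce^{-\gamma|t|}$.*
3. *$K_0(t)$ equals $k_-e^{-\alpha t}$ for $t>0$ and $k_+e^{\beta t}$ for $t<0$. Here $k_\pm=\frac12(-1,1)+O(\varepsilon)$, $\alpha,\beta=1+O(\varepsilon)$ and $\beta-\alpha=\varepsilon\nu$.*

*Proof.* Put $\kappa^2=1+\omega_j^2$. Then
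$$
Y_j^2+4Z_j=4\kappa^2+\varepsilon^2\omega_j^4+O(\varepsilon^2\kappa^2).
$$
So (3.3) has two real poles. Their distance is comparable to $\kappa+\varepsilon\omega_j^2$, which also bounds their moduli up to a constant. Their product is $-Z_j$, and their residues are $O(\kappa^{-1}+\varepsilon)$.

If the mode is not low, then $|\omega_j-\omega_*|\ge\pi/(2\ell)$ gives $|Z_j|\ge c\varepsilon\omega_j^2$. The poles thus stay away from zero, and both $K_j$ and $K_j^0$ are $O(\varepsilon e^{-2a|t|})$.

If the mode is low, then $Z_j\ge\kappa^2/2$. The poles have opposite signs, have modulus at least $c\kappa$, and equal $\pm\kappa+O(\varepsilon\kappa^2)$. The coefficients of the two exponentials are $(-1,1)/(2\kappa)+O(\varepsilon)$. The mean value theorem gives the bounds, with any $\gamma<(1+\omega_1^2)^{1/2}$. For $j=0$, the poles are the roots of $1+\varepsilon\nu\lambda-\lambda^2$. ∎

Let $\mathcal X^m_b$ be the space of continuous $H^m$-valued functions of time with finite norm $\sup_te^{b|t|}\|f(t)\|_{H^m}$. Put $\mathcal X=\mathcal X_0^1$. The lemma gives $\|\mathcal K-\mathcal K^0\|\le C\varepsilon$ on $\mathcal X_b^m$ for $|b|\le a$.

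For fixed $\varepsilon$, the poles tend to infinity with $j$, so $\int\sup_{j\ge J}|K_j|\,dt\to0$ as $J\to\infty$. Consequently $\mathcal K$ depends continuously, in norm, on $(\varphi,\psi,d)$. It also maps bounded subsets of $\mathcal X$ to sets that are precompact for locally uniform convergence.

### 3.2. A center manifold

Now let $D$ be arbitrary and $\varphi=\psi$. Let $\mathbb E$ be the eigenspace of a positive Neumann eigenvalue $\lambda_D$, with orthogonal projection $\mathsf P$ and norm $|z|^2=\overline{z^2}$. Put $d_*=(1-1/\sigma)/\lambda_D$.

**Lemma 3.3.** *For $(\varphi,\mu,d)$ near $(\frac12,0,d_*)$, system (2.1) has a center manifold of any prescribed finite smoothness. In suitable coordinates $(y,z)\in\mathbb R^2\times\mathbb E$, and with $\mathsf r=|y|+|z|+|\mu|$, the flow on it is*
$$
\begin{aligned}
\dot y_1&=y_2,\\
\dot y_2&=(1+\mathrm{tr})\mu+\mathrm{tr}\,y_2-\tfrac12y_1^2-y_1y_2+\tfrac12\mathsf g|z|^2+O(|\mathrm{tr}||y|^2+|\mu|\mathsf r+\mathsf r^3),\\
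\dot z&=(\Gamma-\mathsf ey_1)z+\mathsf h\,\mathsf P(z^2)+O\big(|z|(|y_2|+|\mu|+\mathsf r^2)\big).
\end{aligned}\tag{3.4}
$$
*The coefficients are smooth in $(\varphi,d)$. At $(\frac12,d_*)$ we have $\Gamma=0$, $\partial_d\Gamma\ne0$, and*
$$
\mathsf g=\mathsf g_0:=1-\frac2\sigma,\qquad \mathsf e=\mathsf e_0:=\frac{2\sigma-1}{\sigma^2-1},\qquad \mathsf h=\tfrac12\sigma\mathsf e_0\mathsf g_0 .
$$

*Proof.* At the critical parameters, (2.2) equals $\lambda^2+(1+\sigma)\rho\lambda+\sigma\rho(\rho-1+1/\sigma)$. The center space therefore consists of the constant vectors and of $\mathbb E\otimes(-1/\sigma,1)$. After division by $d$, the parameters enter only bounded terms, so the center manifold theorem [31] applies. The manifold contains the invariant plane of constant states.

Take $y_1=-2(\bar p+\varphi\bar q)$ and $y_2=2\varphi(\bar p+\bar q)-2\mu$. Averaging (2.1) gives exactly
$$
\dot y_1=y_2,\qquad \dot y_2=(1+\mathrm{tr})\mu+\mathrm{tr}\,y_2+2\varphi(1-\varphi)\overline{\mathcal N(U)}.
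$$
Let $\Gamma$ be the small eigenvalue of $\mathcal L_{d\lambda_D}$. Let $z$ be the corresponding spectral component of $U$, with the second entry of the eigenvector normalized to $1$. On the manifold, $U$ equals its mean plus this component, up to $O(|z|\mathsf r)$.

At the critical parameters, $\bar p=-y_1-y_2$ and $\bar q=y_1+2y_2$. The quadratic part of $\mathcal N$ is then
$$
-y_1^2-2y_1y_2-\tfrac2\sigma y_1z+(2-\tfrac4\sigma)y_2z+(1-\tfrac2\sigma)z^2 .
$$
The left null vector of $\mathcal L_{d_*\lambda_D}$ is $(1,\sigma)$. So the spectral component of $(-\frac12,1)$ is $(\sigma-\frac12)/(\sigma-\frac1\sigma)=\frac12\sigma\mathsf e_0$. This gives (3.4). ∎

The choice $\varphi=\psi$ loses no parameters, since $(\varphi,\mu,d)\mapsto(F,k,d_v)$ is a local diffeomorphism.

### 3.3. A slowly varying oscillator

Rescalings of (3.4) will lead to systems of the form
$$
\xi''=\xi-\xi^2+\eta+\delta\phi(\xi)\xi'+O(\delta^2),\qquad \eta'=\delta\,\jmath(\eta)\xi+O(\delta^2),\qquad \jmath(0)\ne0. \tag{3.5}
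$$
They depend on $\delta$ and on further parameters with as much finite smoothness as we need. For $\delta=0$ and $R=\sqrt{1+4\eta}$, there is a saddle $\xi_s=(1-R)/2$. It has the homoclinic loop $\xi=\xi_s+\chi$, where $\chi=\frac32R\operatorname{sech}^2(\sqrt R\,t/2)$. Along this loop,
$$
\int\chi=6R^{1/2},\quad \int\xi\chi=3R^{3/2}+3R^{1/2},\quad \int\chi'^2=\tfrac65R^{5/2},\quad \int\chi\chi'^2=\tfrac{36}{35}R^{7/2}. \tag{3.6}
$$
Define the Melnikov function
$$
M(\eta)=\int\big(\phi(\xi)\chi'^2-\jmath(\eta)\xi\chi\big)\,dt .
$$

**Lemma 3.4.** *After a positive change of time, there are coordinates $(a,b,n)$ near the origin, with $n=\eta$ for $\delta=0$, in which*
$$
a'=a,\qquad b'=-(1+O(|a|+|b|+\delta))\,b,\qquad n'=\delta\big(g(n)+O(|ab|)\big). \tag{3.7}
$$
*Here $g(n)=-\jmath(0)n+O(n^2+\delta)$. For small fixed $r>0$, the map along the loop from $\{a=r\}$ to $\{b=r\}$ has the form*
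$$
(b,n)\mapsto(\mathcal A,\mathcal S)=\big(C_0b-\delta m(n),\ n+\delta J\big). \tag{3.8}
$$
*The functions $C_0,m,J$ are smooth, and $C_0>0$. At $b=n=\delta=0$ we have $J=6\jmath(0)$. For $\delta=0$, the function $m$ is a positive smooth multiple of $M$.*

*Proof.* We use Fenichel's normal form [10, 14]. Straighten the stable and unstable manifolds of the slow manifold, with the inside of the loop in $\{a,b>0\}$. Divide the vector field by $a'/a$. Then choose $n$ constant on the strong stable and unstable fibers. This gives (3.7), because the saddle eigenvalues are opposite when $\delta=0$.

Let $\mathcal H=\frac12\xi'^2-\frac12R(\xi-\xi_s)^2+\frac13(\xi-\xi_s)^3$. In the original time,
$$
\mathcal H'=\delta\big(\phi(\xi)\xi'^2-\jmath(\eta)\xi(\xi-\xi_s)\big)+O(\delta^2).
$$
So the values of $\mathcal H$ on the unstable and stable manifolds differ by $\delta M+O(\delta^2)$. For $\delta=0$, the function $\mathcal H$ is conserved and is locally a negative multiple of $ab$. This yields the first component of (3.8).

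At $\eta=0$ the slow drift vanishes to first order. The change of the fiber coordinate along the loop is therefore $\delta\jmath(0)\int\chi+O(\delta^2)$. ∎

A *passage* is an orbit segment of (3.7) from $\{b=r\}$ to $\{a=r\}$. If it enters with $a>0$, it lasts $T=\log(r/a)$. Along it, $0<ab\le Ce^{-(1-C\delta)T}$.

## 4. Main results

### 4.1. Chaos on the unit square

**Theorem 4.1** (Bursts in arbitrary order). *Let $D=(0,1)^2$ and $\sigma>1$. Every neighborhood of $(\frac1{16},\frac1{16},0)$ contains a nonempty open set $\mathcal U$ of positive triples $(F,k,\mathsf d)$ with the following property. For each triple there are $A\in(0,\frac12)$ and $P>0$ such that, whenever*
$$
1/H\in\mathbb N,\qquad d_v=\mathsf dH^2,\qquad d_u=\sigma d_v,
$$
*every $s\in\{0,1\}^{\mathbb Z}$ has an entire solution $(u^s,v^s)$ of (1.1) and times $t_i$ satisfying*
$$
t_0=0,\qquad P/2\le t_{i+1}-t_i\le P,\qquad (-1)^{s_i}\int_Dv^s(t_i,x)\cos(\pi x_1/H)\,dx\ge A .
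$$
*These solutions depend only on $(t,x_1)$ and lie in one compact invariant set. If $s$ is periodic, so is the solution.*

We prepare the proof with two lemmas, in the setting of Section 3.1. Put
$$
T=\Lambda\log(1/\varepsilon),
$$
where $\Lambda$ is a large constant, fixed before $\varepsilon\to0$. In particular $\varepsilon T\to0$. We write $|\cdot|$ for the $H^1$ norm in $x$.

Let $\zeta$ be $X_t$ multiplied by a nonnegative smooth cutoff supported in $|t|\le1$, with $\langle\zeta,X_t\rangle=1$. The operator
$$
\mathcal M(y,c)=\big(y-2XGy-c\zeta,\ \langle y,\zeta\rangle\big)
$$
is invertible on $\mathcal X_b^m\times\mathbb R$ for $m\ge1$ and $|b|\le a$. Indeed, it is a compact perturbation of the identity. Suppose $\mathcal M(y,c)=0$. Then $y$ decays exponentially, and pairing with $X_t=G(2XX_t)$ gives $c=0$. By Lemma 3.1, $y$ is a multiple of $XX_t$, and the constraint forces $y=0$.

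Define
$$
\nu_0=\frac{\frac{\sigma+1}{\sigma-1}\|X_{tx}\|^2+2\langle XX_t,X_t\rangle}{\|X_t\|^2}>0,
$$
and let $\nu\in[\nu_0/2,2\nu_0]$.

**Lemma 4.2** (One burst). *There are $h$ and $c_*$, continuous in $\nu$, such that*
$$
h=\mathcal Q(\mathcal Kh)+c_*\zeta,\qquad c_*=\varepsilon(\nu-\nu_0)\|X_t\|^2+o(\varepsilon).
$$
*Put $\mathbf h=\mathcal Kh$ and $\varrho(t)=e^{-3T-a|t|}$. Then*
$$
|\mathbf h-\mathbf X|\le C\varepsilon e^{-(1-a/2)|t|}+C\varepsilon\varrho(t). \tag{4.1}
$$
*Moreover, there are constant vectors $\mathbf e_\pm=e_0(-1,1)+O(\varepsilon)$, with $e_0>0$, such that*
$$
\mathbf h(t)=\begin{cases}\mathbf e_-e^{-\alpha t},&t\ge0\\ \mathbf e_+e^{\beta t},&t\le0\end{cases}\quad+O\big(e^{-\gamma|t|}+\varrho(t)\big). \tag{4.2}
$$

*Proof.* Fix an integer $m\ge7\Lambda+1$. At $\varepsilon=0$ we have $D\mathcal Q(\mathbf X)V=-2XV_1$. So the invertibility of $\mathcal M$ gives a solution with $\langle h-X^2,\zeta\rangle=0$ and
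$$
\|h-X^2\|_{\mathcal X_a^m}+|c_*|\le C\varepsilon .
$$
By (3.3), the first component of $\mathcal KX^2$ has the expansion
$$
-X-\varepsilon\Big(X_t-G\big(\tfrac{\sigma+1}{\sigma-1}\partial_x^2+\nu\big)X_t\Big)+o(\varepsilon).
$$
This holds mode by mode, and Lemma 3.2 justifies passing to the limit in the pairing with $XX_t$. Pairing the equation for $h$ with $X_t$ now gives the formula for $c_*$.

Call a function *negligible* if its norm is $O(e^{-7T-a|t|})$. By the choice of $m$, the parts of $h$ and $X^2$ outside the low modes are negligible. Also, $\mathcal K$ preserves negligible functions.

Suppose that $|h-X^2|\le C\varepsilon e^{-b|t|}$ up to a negligible term, with $b\le1-a/2$. Lemma 3.2 gives the same bound for $\mathbf h-\mathbf X$. The equation for $h$ then improves $b$ to $2b$. Starting from $b=a$, finitely many steps give (4.1), and also
$$
|h-X^2|\le C\varepsilon e^{-(2-a)|t|}+Ce^{-7T-a|t|}.
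$$

Truncate $h$ to $|t|\le3T$. The discarded part is $O(\varrho)$. The retained part is $X^2+O(\varepsilon e^{-(2-a)|t|})$ on that interval. Its low nonconstant modes contribute $O(e^{-\gamma|t|})$ to $\mathbf h$. Its mean gives the leading terms in (4.2), with
$$
\mathbf e_-=k_-\int_{-3T}^{3T}e^{\alpha t}\bar h\,dt,\qquad \mathbf e_+=k_+\int_{-3T}^{3T}e^{-\beta t}\bar h\,dt,\qquad e_0=\tfrac12\int e^t\,\overline{X^2}\,dt .\qquad∎
$$

Now fix $s$ and a sequence $\tau\in[-1,1]^{\mathbb Z}$. In the rescaled time, put $t_0=0$ and $t_{i+1}=t_i+T+\tau_i$. For a function $y$, write $y_i(t,x)=y(t-t_i,x+s_i\ell)$. The shift by $\ell$ reflects the interval $(0,\ell)$, and it fixes the constant vectors $\mathbf e_\pm$.

**Lemma 4.3** (Interaction of bursts). *There are $y\in\mathcal X$ with $\|y\|\le Ce^{-T}$ and numbers $c_i$ such that $f=\sum h_i+y$ solves*
$$
f=\mathcal Q(\mathcal Kf)+\sum c_i\zeta_i .
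$$
*Each $c_i$ is continuous in $\tau$ for the product topology. Uniformly in $i$, $s$ and $\tau$,*
$$
c_i=c_*-E_-e^{-\alpha(T+\tau_{i-1})}+E_+e^{-\beta(T+\tau_i)}+O(e^{-(1+2\gamma_0)T}). \tag{4.3}
$$
*Here $\gamma_0=\frac14\min(a,\gamma-1)$. The numbers $E_\pm=E_0+O(\varepsilon)$, with $E_0>0$, are continuous in $\nu$ and independent of $i,s,\tau$.*

*Proof.* Put $\mathbf S=\sum\mathbf h_i$. We impose $\langle y,\zeta_i\rangle=0$ for all $i$ and solve
$$
y-D\mathcal Q(\mathbf S)\mathcal Ky-\sum(c_i-c_*)\zeta_i=\mathcal E+O(\|y\|^2),\qquad \mathcal E=\mathcal Q(\mathbf S)-\sum\mathcal Q(\mathbf h_i). \tag{4.4}
$$
By (4.2), $\|\mathcal E\|\le Ce^{-T}$.

**Solving the projected equation.** Choose cutoffs $\chi_i(t)$ with $\sum\chi_i^2=1$ and $|\chi_i'|\le C/T$. They are equal to $1$ on $|t-t_i|\le T/4$ and supported in $|t-t_i|\le3T/4$. Given data $(r,(r_i))\in\mathcal X\times\ell^\infty$, apply the $i$th translate of $\mathcal M^{-1}$ to $(\chi_ir,r_i)$. Multiply its function component by $\chi_i$ and sum over $i$.

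This is a left and right inverse of the constrained linear operator in (4.4), up to an error $O(\varepsilon+1/T)$. The errors come from three sources: the differences $\mathcal K-\mathcal K^0$ and $\mathbf S-\sum\mathbf X_i$, the tails of the other bursts, and the commutators $[G,\chi_i]$. For the last of these, use $\sum_i|\chi_i(t)-\chi_i(t')|\le C|t-t'|/T$.

The operator is thus uniformly invertible. The contraction principle gives a solution, unique in a fixed small ball, with
$$
\|y\|+\sup_i|c_i-c_*|\le Ce^{-T}.
$$
Continuity in $\tau$ follows from this uniqueness and the local compactness of $\mathcal K$.

**Computing the multipliers.** By symmetry, take $i=0$ and $s_0=0$. For $r\in\mathcal X^1_{-a}$, the problem
$$
y-D\mathcal Q(\mathbf h)\mathcal Ky-c\zeta=r,\qquad\langle y,\zeta\rangle=0
$$
has a unique solution. Its multiplier is $c=-\Psi(r)$, where $\Psi=\langle\cdot,X_t\rangle+O(\varepsilon)$ in the dual norm.

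Write (4.4) in this form, with $c=c_0-c_*$. The right-hand side $r$ is $O(e^{-T})$ everywhere. On $|t|\le T/2$, formula (4.2) gives
$$
r=D\mathcal Q(\mathbf h)\big(\mathbf e_-e^{-\alpha(t-t_{-1})}+\mathbf e_+e^{\beta(t-t_1)}\big)+O(e^{-(1+\gamma)T/2}).
$$
Indeed, the remainder of a neighboring burst contributes at most $Ce^{-|t|}e^{-\gamma(T-|t|)}$, and all other terms are $O(e^{-3T/2})$. The region $|t|\ge T/2$ contributes $O(e^{-T-aT/2})$ to the norm of $\mathcal X^1_{-a}$.

Let $\chi_T$ be a cutoff equal to $1$ on $|t|\le T/2$ and supported in $|t|\le T$. We obtain (4.3) with
$$
E_-=\Psi\big(\chi_TD\mathcal Q(\mathbf h)\mathbf e_-e^{-\alpha t}\big),\qquad E_+=-\Psi\big(\chi_TD\mathcal Q(\mathbf h)\mathbf e_+e^{\beta t}\big).
$$
By (4.1), and for $\Lambda\ge4/a$, these differ by $O(\varepsilon)$ from
$$
\pm2e_0\langle XX_t,e^{\mp t}\rangle=e_0\langle X^2,e^t\rangle=:E_0>0.\qquad∎
$$

*Proof of Theorem 4.1.* By Lemma 4.2 and the intermediate value theorem, we can choose $\nu$ so that
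$$
c_*=E_-e^{-\alpha T}-E_+e^{-\beta T}.
$$
Put $\vartheta=e^{-\gamma_0T}$, with $\gamma_0\Lambda\ge2$. For $\sup|\tau_i|\le\vartheta$, formula (4.3) becomes
$$
\frac{c_i}{\alpha E_-e^{-\alpha T}}=\tau_{i-1}-\varkappa\tau_i+O(\vartheta^2),\qquad \varkappa=\frac{\beta E_+}{\alpha E_-}e^{-\varepsilon\nu T}.
$$
Since $\nu\ge\nu_0/2$ and $T\to\infty$, we have $0<\varkappa<1-\varepsilon$. Also $\vartheta\le\varepsilon^2$. Hence the map
$$
\tau_{i-1}\longmapsto\tau_{i-1}-\frac{c_i}{\alpha E_-e^{-\alpha T}}
$$
sends the compact convex set $[-\vartheta,\vartheta]^{\mathbb Z}$ continuously into itself. By the Schauder–Tychonoff theorem it has a fixed point, at which all $c_i$ vanish. We obtain an entire solution
$$
V=\sum_i\mathbf h(t-t_i,x+s_i\ell)+O(e^{-T}),\qquad |t_{i+1}-t_i-T|\le\vartheta. \tag{4.5}
$$
For periodic $s$, restrict $\tau$ to sequences with the same period. Uniqueness in Lemma 4.3 then makes $V$ periodic.

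The construction tolerates a change of $\mathcal K$ of norm $e^{-3T}$, with $h$ held fixed. The homogeneous state is nondegenerate, since $\varphi\ne\psi$. So the construction works on an open set of parameters.

Finally, set
$$
x=\ell x_1/H,\qquad \mathsf d=Bd/\ell^2,\qquad P=(T+\vartheta)/(\varepsilon B),\qquad A=\varepsilon^2X_*/4 .
$$
Evenness and periodicity give the Neumann conditions. Since $v=v_*(1+2\varepsilon^2V_2)$, the integral in the theorem equals $(-1)^{s_i}(2+o(1))A$ at $t_i$. The same holds within any $o(1)$ rescaled time of $t_i$. The solutions are uniformly bounded, so parabolic smoothing makes the closure of their orbits compact. ∎

### 4.2. Reconstruction from cell averages

**Theorem 4.4** (Chaos hidden from the observations). *Given $L\ge1$, the set $\mathcal U$ in Theorem 4.1 can be chosen so that the following holds. For every $N\in\mathbb N$, at least $2^{(1-A^L)N}$ of the solutions have the property that any two of them satisfy*
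$$
\sup_{0\le t\le NP}\|\mathcal I_H(u-\tilde u,\,v-\tilde v)(t)\|_{L^\infty}\le A^L,\qquad \sup_{0\le t\le NP}\|(v-\tilde v)(t)\|_{L^2}\ge2A .
$$
*In particular, the invariant set has topological entropy at least $(1-A^L)\log2/P$.*

*Moreover, let an algorithm receive the cell averages of both species on $[0,NP]$, with errors up to $A^L$, and an additional message of $\mathsf b$ bits about the true solution. Suppose that it recovers $v$ with $L^2$ error less than $A$ on $[N_0P,NP]$, for each of these solutions and all such errors. Then*
$$
\mathsf b\ge(1-A^L)N-2N_0 .
$$

A solution and its mirror image have the same cell averages, but one bit would resolve that ambiguity. Here the missing information grows linearly in time. The algorithm need not be causal.

*Proof.* Choose $\Lambda$ so large that $\sqrt\vartheta\le\varepsilon^{2L+1}$. We work in the rescaled time. By evenness and periodicity, all cell averages of $V$ equal
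$$
\overline V(t)=\sum_i\overline{\mathbf h}(t-t_i)+O(e^{-T}). \tag{4.6}
$$
The main term depends on $s$ only through the times $t_i$. Also, $\overline{\mathbf h}=K_0*\bar h$ has derivative $O(e^{-a|t|})$.

Consider the $2^N$ sequences that vanish outside $\{0,\dots,N-1\}$. Put $m=\lfloor\vartheta^{-1/2}\rfloor$. For each sequence, record the integers
$$
\lfloor(t_i-iT)/\sqrt\vartheta\rfloor,\qquad i=0,m,2m,\ldots\le2N .
$$
The first is zero, and consecutive ones differ by at most one. So at most $3^{2N/m}$ records occur. For small $\varepsilon$, one record is therefore shared by at least $2^{(1-A^L)N}$ sequences.

For two such sequences,
$$
|t_i-\tilde t_i|\le3\sqrt\vartheta+2\vartheta\operatorname{dist}(i,[0,2N]).
$$
The observation interval contains $t_0,\dots,t_{N-1}$ and lies in $[0,t_{2N}]$. By (4.6), the cell averages on it differ by $O(\sqrt\vartheta)$, which is less than $A^L$. If $s_i\ne\tilde s_i$, then at time $t_i$ the two integrals in Theorem 4.1 have opposite signs and modulus at least $A$. This proves the separation and the entropy bound.

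For the last assertion, give the algorithm the averages of one member of this family. That record is admissible for every member. Two members that differ at an index $i\ge2N_0$ need different messages. So each message serves at most $2^{2N_0}$ members. ∎

### 4.3. Chaos on every domain

**Theorem 4.5.** *Let $D$ be a bounded connected Lipschitz domain in any dimension, and let $\sigma>1$, $\sigma\ne2$. There is a nonempty open set of parameters $(F,k,d_v)$, with $(F,k)$ arbitrarily close to $(\frac1{16},\frac1{16})$, for which (1.1) with $d_u=\sigma d_v$ has a compact invariant set of positive topological entropy.*

We first find a horseshoe in the system
$$
\xi''=\xi-\xi^2+\eta+\delta\nu\xi',\qquad\eta'=\delta\xi. \tag{4.7}
$$
By (3.6), $M=\frac65\nu R^{5/2}-3R^{3/2}-3R^{1/2}$. At $(\eta,\nu)=(0,5)$ we have $M=0$, $\partial_\eta M=18$ and $\partial_\nu M=6/5$. For small $\delta>0$, we can thus choose $\nu$ near $5$ so that $m(\sqrt\delta)=0$ in (3.8).

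Put $\theta=(n-\sqrt\delta)/(6\delta)$, and consider the rectangle
$$
\mathcal B=\{a=r,\ |b|\le\delta^3,\ -2\le\theta\le\tfrac12\}.
$$
A *crossing* is a path in $\mathcal B$ from $\theta=-2$ to $\theta=\frac12$.

**Lemma 4.6.** *For small $\delta$, there are disjoint compact sets $\mathcal B_1,\mathcal B_2\subset\mathcal B$ with the following property. The $i$th return map $\Pi_i$ to $\{a=r\}$ is defined near $\mathcal B_i$. For $i=1,2$, every crossing has a subpath in $\mathcal B_i$ whose image under $\Pi_i$ lies in $|b|\le\delta^3/2$ and joins $\theta=\frac34$ to $\theta=-3$.*

*Proof.* Let $\mathcal B_1$ consist of the points whose first passage lasts between $\delta^{-1/3}$ and $\delta^{-1}$. Let $\mathcal B_2$ consist of those whose first passage lasts at most $\delta^{-1/4}$ and whose second lasts between $\delta^{-1/3}$ and $\delta^{-1}$. These sets are compact and disjoint.

For bounded $\theta$ and $b=O(\delta^2)$, the loop (3.8) gives
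$$
\theta\mapsto\theta+1+o(1),\qquad \mathcal A=C_0b-\kappa\delta^2(\theta+o(1)),\qquad\kappa>0. \tag{4.8}
$$
By (3.7), a long passage of duration $T$ lowers $\theta$ by $(\frac16+o(1))\sqrt\delta\,T+o(1)$, as long as $\theta$ remains bounded. If $T\le1/\delta$, it ends with $0<b\le C\mathcal A$.

**One loop.** Follow a crossing from its last point with $\theta=-\frac18$ to the next zero of $\mathcal A$, which exists by (4.8). Along this arc, the passage begins with $\theta\ge\frac78-o(1)$. At the start of the arc, it lasts $O(\log(1/\delta))$ and ends with $\theta>\frac34$. Towards the end of the arc, its duration tends to infinity, so it ends with $\theta<-3$.

On some subarc, the final value of $\theta$ therefore runs from $\frac34$ to $-3$ and stays between these values. There $T$ is comparable to $\delta^{-1/2}$, and the final value of $b$ is exponentially small.

**Two loops.** Follow the crossing until it first reaches $\theta=-c$, where $c>0$ is a small constant. On this arc, $\mathcal A$ is comparable to $\delta^2$. The first passage thus changes $\theta$ by $o(1)$ and ends with $0<b\le C\delta^2|\theta|$. After the second loop, in terms of the initial value of $\theta$,
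$$
\mathcal A=C_0b-\kappa\delta^2(\theta+1+o(1)).
$$
This is positive at $\theta=-\frac98$, and negative at $\theta=-c$ if $c$ is small. After the last point of the arc with $\theta=-\frac98$, the second passage begins at $\theta+2+o(1)\ge\frac78-o(1)$. The preceding argument now applies to the second passage. ∎

*Proof of Theorem 4.5.* Fix $\delta$ and $\nu$ as in the lemma. Since $\sigma\ne2$, we have $\mathsf g_0\ne0$. Put $\varsigma=-\operatorname{sgn}\mathsf g_0$ and $w_0=\delta\varepsilon^3/|\mathsf g_0\mathsf e_0|$. On the unit sphere of $\mathbb E$, define $\mathcal C(\hat z)=\overline{\hat z^3}$.

Choose $\varphi$, then $d=d_*+O(\varepsilon)$, and then $\mu$, so that
$$
\mathrm{tr}=\varsigma\varepsilon\delta\nu,\qquad \Gamma+\mathsf h\sqrt{w_0}\,\min\mathcal C=-\mathsf e\varepsilon^2,\qquad (1+\mathrm{tr})\mu+\tfrac12\mathsf gw_0=\tfrac12\varepsilon^4 .
$$
In (3.4), substitute
$$
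y_1=\varepsilon^2(2\xi-1),\qquad z=|z|\hat z,\qquad |z|^2=w_0+4\varepsilon^4\eta/\mathsf g,
$$
and use $\varsigma\varepsilon t$ as time. Reversing time is allowed, because (3.4) is an ordinary differential equation.

For bounded $(\xi,\xi',\eta)$, the direction $\hat z$ satisfies
$$
\varsigma\,\frac{d\hat z}{dt}=-\tfrac13|\mathsf h||z|\,\nabla\mathcal C+O(\varepsilon^3),
$$
where $\nabla$ is the gradient on the sphere. Let $\Omega=\{\mathcal C\le\min\mathcal C+\varepsilon\}$. The Łojasiewicz inequality [20] gives $|\nabla\mathcal C|\ge\varepsilon$ on $\partial\Omega$ for small $\varepsilon$. Since $|z|$ is comparable to $\varepsilon^{3/2}$, the set $\Omega$ is forward invariant in the new time. This is immediate if $\mathcal C$ is constant or $\dim\mathbb E=1$.

For $\hat z\in\Omega$, we have $\frac{d}{dt}\log|z|=-2\mathsf e\varepsilon^2\xi+O(\varepsilon^{5/2})$. Consequently $(\xi,\xi',\eta)$ solves (4.7), up to errors $O(\varepsilon^{1/2})$ that are uniform on bounded sets.

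The return times on $\mathcal B_1\cup\mathcal B_2$ are bounded, and the intersections with the section are transverse. For small $\varepsilon$, the return maps on $\mathcal B_i\times\Omega$ are therefore continuous, and their first components are uniformly close to $\Pi_i$. By Lemma 4.6, every path in $\mathcal B\times\Omega$ that projects to a crossing has a subpath in each $\mathcal B_i\times\Omega$ whose image again projects to a crossing.

Nested subpaths now realize every itinerary in $\{1,2\}^{\mathbb N}$. The points that have an infinite itinerary form a compact set that factors onto the full shift. So does the intersection of its forward images, which is invariant. The orbits through this intersection form a compact invariant set of the flow. It has positive entropy, because the return times are bounded. Entropy does not depend on the direction of time. Finally, all the estimates persist under small changes of $(\varphi,\mu,d)$. ∎

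### 4.4. Strange attractors

**Theorem 4.7.** *Let $2<\sigma\le5$. Assume that the first positive Neumann eigenvalue of $D$ is simple, and that the cube of its eigenfunction has mean zero. This holds for intervals and non-square rectangles. Then there is a curve of parameters $(F,k,d_v)$, with $(F,k)$ arbitrarily close to $(\frac1{16},\frac1{16})$, along which (1.1) with $d_u=\sigma d_v$ has a strange attractor for a set of positive one-dimensional measure. Its basin has nonempty interior in $C(\overline D)^2$.*

*Proof.* Apply Lemma 3.3 to the first positive eigenvalue. Then $\mathsf P(z^2)=0$. By (2.2), all the remaining spectrum is stable. The center manifold thus attracts nearby solutions along a continuous stable foliation [6], and it suffices to find a strange attractor of (3.4).

**A double zero of the Melnikov function.** With two free parameters $\pi=(\nu,w)$, choose
$$
\mathrm{tr}=\delta^2(\nu-1),\qquad \mu=\tfrac12\delta^4(1-w),\qquad \Gamma=-\mathsf e\delta^2 .
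$$
On the half-space $z>0$, substitute $y_1=\delta^2(2\xi-1)$ and $\mathsf gz^2=\delta^4(4\eta+w)$, and use $\delta t$ as time. We obtain (3.5) with
$$
\phi(\xi)=\nu-2\xi,\qquad \jmath(\eta)=-\mathsf e_0(4\eta+w).
$$
By (3.6), $M=\frac65R^{5/2}f(R)$, where
$$
f(R)=\nu-1-\tfrac57R+\tfrac52\mathsf e_0(R^2-1+w)(R^{-1}+R^{-2}).
$$
The affine map $\pi\mapsto(f(1),f'(1))$ is invertible. It vanishes at
$$
w=\frac43-\frac2{21\mathsf e_0},\qquad \nu=\frac{46}{21}-\frac{20}3\mathsf e_0 .
$$
For $2<\sigma\le5$ we have $\mathsf g_0>0$ and $\mathsf e_0\ge3/8$. Hence $w>1$, $\nu<0$, and $f''(1)=20\mathsf e_0(w-1)\ne0$.

Fix a small $\delta$. For $\pi$ near this point, $m$ has a nondegenerate critical point $n_c$, and $g$ has a simple zero $n_e$ with $g'(n_e)>0$. By the implicit function theorem, the map
$$
\pi\mapsto\big(m(n_c),\ \mathcal S(0,n_c)-n_e\big) \tag{4.9}
$$
has a nondegenerate zero. There $g(n_c)\ne0$, because $n_e-n_c=\delta J\ne0$. The divergence at the equilibrium $(0,0,n_e)$ is $\delta\nu+O(\delta^2)<0$.

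**Long passages.** Use coordinates $(T,n)$ on $\{b=r\}$, where $a=re^{-T}$. Let $(\hat b,\hat n)(T,n,\pi)$ be the endpoint of the passage. Since $a(t)=re^{t-T}$, system (3.7) is an initial value problem for $(\log b,n)$. Its variational matrix has the form
$$
\begin{pmatrix}O(b)&O(1)\\O(\delta ab)&O(\delta)\end{pmatrix}.
$$
By Gronwall's inequality, the derivatives of $\log\hat b$ and $\hat n$ up to any fixed order are $O(e^{\kappa T})$, where $\kappa\to0$ as $\delta\to0$. After enlarging $\kappa$, the function $\hat b$ and its derivatives are $O(e^{-(1-\kappa)T})$. Also, $\hat n$ differs by $O(e^{-T/2})$ in $C^1$ from the time-$T$ flow of $n'=\delta g(n)$.

The return map $(T,n)\mapsto(\tilde T,\tilde n)$ is given by
$$
re^{-\tilde T}=\mathcal A(\hat b,\hat n),\qquad \tilde n=\mathcal S(\hat b,\hat n). \tag{4.10}
$$
For large $T_0$, define $n_0(\pi)$ by $\hat n(T_0,n_0,\pi)=n_c$. Then $n_0\to n_e$ as $T_0\to\infty$. The conditions for $(T_0,n_0)$ to be a fixed point converge uniformly to the vanishing of (4.9). By degree theory, they hold at some parameter $\pi_0$.

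The corresponding periodic orbit spends all but a bounded time close to the equilibrium, where the divergence is negative. By Liouville's formula, the Jacobian determinant of the return map at this fixed point tends to zero as $T_0\to\infty$.

**Renormalization.** Put $\varrho=e^{-T_0}$ and write
$$
(T,n)=(T_0,n_0)+\varrho(z_1,z_2),\qquad \pi=\pi_0+\varrho^2(\hat\mu,0),\qquad Y=z_1\partial_T\hat n+z_2\partial_n\hat n,
$$
with derivatives taken at the fixed point. We have $\hat b,\ \nabla\hat b,\ \partial_n\mathcal A(\hat b,n_c)=O(\varrho^{1-\kappa})$. For $|z_1|,|z_2|,|\hat\mu|\le\varrho^{-1/10}$, Taylor expansion of (4.10) gives, in $C^3$,
$$
\tilde z_1=q_1Y^2+q_2\hat\mu+l(z_1,z_2)+O(\varrho^{1/2}),\qquad \tilde z_2=q_3Y+O(\varrho^{1/2}).
$$
The linear form $l$ has coefficients $O(\varrho^{-C\kappa})$. The numbers $q_1,q_2,q_3$ converge to $\delta m''/(2r)$, $\delta\partial_\nu m/r$ and $\partial_n\mathcal S$, which are all nonzero.

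Since $\partial_T\hat n\to\delta g(n_c)\ne0$, we may use $Y$ and $Z=z_2/q_3$ as coordinates. The map becomes
$$
\tilde Y=q_4Y^2+l_1Y+l_2Z+q_5\hat\mu+O(\varrho^{1/3}),\qquad \tilde Z=Y+O(\varrho^{1/3}).
$$
Here $q_4,q_5$ have nonzero limits and $l_1=O(\varrho^{-C\kappa})$. The Jacobian at the fixed point is $-l_2+o(1)$, so $l_2\to0$.

Translate $Y$, $Z$ and $\hat\mu$ by amounts $O(\varrho^{-C\kappa})$ to complete the square, and rescale. The family then converges in $C^3$ on bounded sets to $(Y,Z)\mapsto(\hat\mu-Y^2,Y)$. Finally, put $x=Y/\hat\mu$ and $y=\epsilon Z$, with $\epsilon\to0$ sufficiently slowly. The limit is $(1-\hat\mu x^2,0)$, and Proposition 2.2 applies. ∎

## 5. Conclusion

For suitable parameters, the Gray–Scott system is chaotic on the unit square for every $\sigma>1$, and on every bounded Lipschitz domain when also $\sigma\ne2$. On the square, a grid that is too coarse relative to the diffusion can miss almost all the information produced by the bursts. In that regime, and at the stated error level, no change of algorithm can replace a resolution condition.

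These results have limits. All parameters lie near $F=k=1/16$, and the solutions have small amplitude. We prove nothing about the labyrinthine regime $(F,k)=(0.037,0.060)$ simulated in [26]. Attraction is established only in Theorem 4.7, which excludes the square and the ratio $\sigma=2$. In Theorem 4.4, the parameters depend on the prescribed error exponent $L$. It remains open whether the entropy on a square grows in proportion to its area.
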